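\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}\setlist[enumerate]{label={\rm(\roman*)}}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\indi}[1]{\mathbf{1}_{#1}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\cH}{\mathscr{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vt}{\vartheta}

\title{Ranking the Equilibria of Preemptive Investment Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
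Each of $n$ firms can make one irreversible investment that weakly harms its rivals. A firm's revenue depends on its rivals only through whether one of them has invested. Otherwise revenues are arbitrary integrable processes, and the firms need not be ordered by strength. Suppose that ties are broken so that a firm which alone had a first-mover advantage just before a predictable jump keeps priority at the jump. We show that the pure subgame perfect equilibria in which all firms that are ready to invest contest the first investment form a nonempty complete lattice, on which every firm weakly prefers later investment. If tie-breaking is also frictionless, the lattice contains the investment dates and payoffs of all pure subgame perfect equilibria, and its greatest element weakly Pareto dominates every pure or mixed Nash equilibrium of every subgame. Without the priority condition a pure equilibrium can fail to exist. For two firms, we also prove that a subgame perfect equilibrium in extended mixed strategies always exists, with no exogenous tie-breaking.
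\end{abstract}

\section{Introduction}\label{sec:intro}

When the first firm to invest earns a rent at its rivals' expense, competition for that rent can bring investment forward until the value of waiting is lost. \citet{FT85} made this precise for two identical firms in a deterministic market. They also found that the same market may have further equilibria with later investment, which both firms prefer. A theory of preemption under uncertainty should therefore say whether there is an equilibrium at all, and how much delay can be sustained.

\citet{Steg18} studies two firms with general stochastic revenue streams.\footnote{Numbered references to that paper follow the arXiv version of May 28, 2016. Those to \citet{RS17} follow the arXiv version of September 16, 2014.} His main result, Theorem 3.4, constructs a subgame perfect equilibrium in which preemption occurs whenever both firms would rather lead than follow. Besides negative externalities of investment, it has two hypotheses. One firm must have the larger gains from investing, at all times and in all states. Moreover, a constrained stopping problem of that firm must be solvable, which his Proposition 3.5 ensures by a semicontinuity condition. For equilibria with less preemption he gives conditions to verify particular candidates. Three questions remain.
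\begin{itemize}
\item Is there an equilibrium if the advantage passes back and forth between the firms, or if news arrives at a known date?
\item Which dates of first investment can be sustained?
\item Do the firms agree on which equilibrium is best?
\end{itemize}

We answer them without either hypothesis, on an arbitrary filtration. We also allow any number of firms, as long as a firm's revenue depends on its rivals only through whether one of them has invested. For two firms this is no restriction.

As in \citet{Steg18}, payoffs from coinciding plans are given by a tie rule. We require that it \emph{respects seniority}: a firm that was the only one with a first-mover advantage just before a predictable time has priority at that time. The requirement is void if no first-mover advantage arises by a predictable jump. It cannot be dropped in general, since under the rule of \citet{Steg18} even an ordered duopoly may have no pure subgame perfect equilibrium (Proposition \ref{prop:none}).

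Under seniority, Theorem \ref{thm:lattice} determines all pure subgame perfect equilibria that are \emph{contested}, meaning that the first investment is attempted by exactly the firms that are ready for it. They form a nonempty complete lattice, and all firms weakly prefer later ones. If the rule is also \emph{frictionless}, so that ties among firms willing to lead always produce a single leader, then the restriction to contested equilibria loses no investment dates or payoffs. In that case the greatest equilibrium weakly Pareto dominates all pure and mixed Nash equilibria, in all subgames at once (Theorem \ref{thm:best}). For two firms the tie rule can be dispensed with as far as existence is concerned: there is always a subgame perfect equilibrium in the extended mixed strategies of \citet{RS17} (Theorem \ref{thm:RS}).

The argument separates two requirements. Waiting must be \emph{acceptable}, so that nobody wants to invest earlier, and investing must be \emph{credible}, so that nobody wants to postpone it. The key fact is that the latest acceptable times below any credible deadlines are again credible. Indeed, if the investing firm gained from a delay, then its passive rivals would accept that delay, too.

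The closest result on best equilibria is Theorem 8.2 of \citet{Steg15}. It finds the optimal one among the payoff-symmetric equilibria of a symmetric two-player game by minimizing preemption, and it allows for wars of attrition, which we exclude. \citet{CO26} construct families of symmetric mixed equilibria for multi-player preemption games driven by diffusions. For general two-player timing games, \citet{LSV05} and \citet{LS13} obtain $\varepsilon$-equilibria. Restoring existence by the choice of a tie rule is in the spirit of \citet{SZ90}. Lattices of equilibria with a Pareto-best element are familiar from supermodular games \citep{MR90,Zhou94}, and \citet{CDL17} use the lattice of stopping times in games with complementarities. Our proofs do not rely on supermodularity. That the equilibrium with the least stopping is the best one has a parallel in time-inconsistent stopping \citep{HZ19}. The representation of payoffs by revenue streams, and the observation that follower payoffs rise in expectation until the follower would invest, are taken from \citet{Steg18}.

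Section \ref{sec:model} sets up the game. Section \ref{sec:eql} derives the equilibrium conditions and the two main theorems. Section \ref{sec:appl} turns to duopolies, and Section \ref{sec:conc} discusses the scope of the results. Auxiliary lemmas are in Appendix \ref{app:tech} and the remaining proofs in Appendix \ref{app:proof}.

\section{The model}\label{sec:model}

Fix a probability space $(\Omega,\F,P)$ with a filtration $(\F_t)$ that satisfies the usual conditions and generates $\F$. Let $\T$ be the set of stopping times with values in $[0,\infty]$. Relations between random variables hold almost surely, and $\inf\emptyset=\infty$.

Each firm $i\in N=\{1,\dots,n\}$, $n\geq2$, can invest once. Its discounted revenue flow, net of capitalized investment cost, is $\pi^{0i}$ while nobody has invested and $\pi^{Li}$ while it alone has. Once at least one rival has invested, the flow is $\pi^{Fi}$ before firm $i$'s own investment and $\pi^{Bi}$ afterwards. These processes are $P\otimes dt$-integrable, and their time integrals are adapted. Our only further assumption on revenues, maintained throughout, is that investment does not benefit rivals:
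\begin{equation}\label{ext}
\pi^{Li}\geq\pi^{Bi}\quad\text{and}\quad\pi^{0i}\geq\pi^{Fi}\qquad P\otimes dt\text{-a.e., for all }i\in N.
\end{equation}

\subsection{The investment timing game}

Every $\vt\in\T$ starts a subgame in which no investment has been made. A \emph{plan} for it is a stopping time $\tau\geq\vt$, at which the firm invests unless a rival has moved first. A \emph{schedule} is a map $\sigma\colon\T\to\T$ with $\sigma(\vt)\geq\vt$ and
\begin{equation}\label{cons}
\sigma(\vt')=\sigma(\vt)\text{ on }\{\vt'\leq\sigma(\vt)\}\qquad\text{whenever }\vt\leq\vt'.
\end{equation}
We call $\tau$ a \emph{$\sigma$-date} on the event $\{\sigma(\tau)=\tau\}$. By Lemma \ref{lem:sched}, $\sigma(\vt)$ is the first $\sigma$-date from $\vt$ on. We write $\sigma\leq\sigma'$ if $\sigma(\vt)\leq\sigma'(\vt)$ for all $\vt$, and then every $\sigma'$-date is a $\sigma$-date.

As in \citet{Steg18}, a (pure) \emph{strategy} of firm $i$ is a schedule $\tau^i$ of plans. A strategy profile has the \emph{first-investment schedule} $\min_i\tau^i$.

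\subsection{Payoffs and equilibrium}

After a first investment at $\tau$, the remaining firms face nonstrategic problems. A follower obtains
\[
F^i_\tau=\int_0^\tau\pi^{0i}_s\,ds+\esssup_{\tau'\geq\tau}E\biggl[\int_\tau^{\tau'}\pi^{Fi}_s\,ds+\int_{\tau'}^\infty\pi^{Bi}_s\,ds\biggm|\F_\tau\biggr]
\]
and invests at the latest optimal time $\tau_F^i(\tau)$. With $\tau_F^{-i}=\min_{j\neq i}\tau_F^j$, the payoffs from leading and from investing simultaneously with a rival are
\begin{align*}
L^i_\tau&=\int_0^\tau\pi^{0i}_s\,ds+E\biggl[\int_\tau^{\tau_F^{-i}(\tau)}\pi^{Li}_s\,ds+\int_{\tau_F^{-i}(\tau)}^\infty\pi^{Bi}_s\,ds\biggm|\F_\tau\biggr],\\
M^i_\tau&=\int_0^\tau\pi^{0i}_s\,ds+E\biggl[\int_\tau^\infty\pi^{Bi}_s\,ds\biggm|\F_\tau\biggr].
\end{align*}
Let $D^i=L^i-F^i$ be the first-mover advantage, and let $K^i=\max\{L^i,F^i\}$.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item $L^i,F^i,M^i$ are given by adapted c\`adl\`ag processes of class {\rm(D)}. They are continuous at $\infty$ and coincide there, and $M^i\leq\min\{L^i,F^i\}$.
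\item If $\tau_k\uparrow\tau$ in $\T$ and $X\in\{L^i,F^i\}$, then $\lim_kX_{\tau_k}\leq E[X_\tau\mid\bigvee_k\F_{\tau_k}]$.
\item $\tau_F^i$ is a schedule, and $F^i$ is a submartingale on each interval $[\vt,\tau_F^i(\vt)]$. At $\tau_F^i$-dates, $F^i=M^i$ and $L^j=M^j$ for $j\neq i$, so that $D^i\geq0\geq D^j$.
\end{enumerate}
\end{lemma}

Coinciding plans are resolved by a \emph{tie rule}, which has two parts. The first says when a firm counts as willing to lead. It consists of schedules $w^i$ with
\[
\underline w^i(\vt):=\inf\{t\geq\vt\mid D^i_t\geq0\}\ \leq\ w^i(\vt)\ \leq\ \overline w^i(\vt):=\inf\{t\geq\vt\mid D^i_t>0\}\wedge\tau_F^i(\vt).
\]
Firm $i$ is \emph{ready} at $w^i$-dates. Thus it is ready if $D^i>0$ and not ready if $D^i<0$, and $w^i$ only settles cases of indifference. Let $R_\tau$ be the set of ready firms at $\tau$, and let $A_\tau=\{i\mid D^i_\tau>0\}\subset R_\tau$.

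The second part consists of progressively measurable \emph{priority shares} $p^i_t(C)\geq0$, $C\subset N$, that vanish for $i\notin C$ and satisfy
\[
p^i(\{i\})=1,\qquad\sum_ip^i(C)\leq1,\qquad p^i(C')\leq p^i(C)\text{ for }i\in C\subset C'.
\]
If $\tau$ is the earliest plan and $C$ the set of firms that have chosen it, firm $i$ receives
\[
Z^i_\tau(C)=F^i_\tau+p^i_\tau(C\cap A_\tau)D^i_\tau\qquad\text{if }C\subset R_\tau.
\]
If $C\not\subset R_\tau$, all firms in $C$ invest. Then $Z^i_\tau(C)$ is $L^i_\tau$ if $C=\{i\}$, it is $F^i_\tau$ if $i\notin C$, and it is $M^i_\tau$ otherwise, so nobody gets more than the follower payoff. In every case a sole investor gets $L^i_\tau$, a firm outside $C$ gets $F^i_\tau$, and
\begin{equation}\label{share}
Z^i_\tau(C)\leq F^i_\tau+q^i(D^i_\tau)^+,\qquad\text{where }q^i=p^i_\tau(C\cap A_\tau)\text{ and }\sum_iq^i\leq1.
\end{equation}
Shares that sum to less than one represent the dissipation of rents in the preemption equilibrium of \citet{FT85}. The rule of \citet{Steg18} has $p^i(\{1,2\})=0$, see Section \ref{subsec:ordered}. Equal shares represent a coin toss, as in \citet{Gren96}.

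Plans for the subgame at $\vt$ form a \emph{Nash equilibrium} if no firm can raise its $\F_\vt$-conditional expected payoff with positive probability by another plan. A strategy profile is a \emph{subgame perfect equilibrium} if it induces a Nash equilibrium at every $\vt$. It is \emph{contested} if $C=R_\tau$ at the first investment of every subgame. The payoffs at that time are then given by
\[
Y^i=F^i+p^i(A)D^i.
\]
Note that $F^i\leq Y^i\leq K^i$, and that $Y^i=K^i$ if no rival of $i$ is in $A$.

The tie rule \emph{respects seniority} if, for every predictable time $T$ and every $i$,
\begin{equation}\label{sen}
Y^i_T=K^i_T\quad\text{on }\{0<T<\infty,\ D^i_{T-}>0\geq D^j_{T-}\text{ for all }j\neq i\}.
\end{equation}
Every rule does so if no $D^j$ jumps from a nonpositive to a positive value at a predictable time. The rule is \emph{frictionless} if $w^i=\underline w^i$ for all $i$ and $\sum_ip^i(C)=1$ for all $C\neq\emptyset$. Every model admits a rule with both properties: take $w^i=\underline w^i$ and give the whole share to the member of $C$ with the largest $D^i_{t-}$, or with the lowest index among several such members.

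\section{Equilibrium characterization}\label{sec:eql}

We describe equilibria by their first-investment schedule $\sigma$ alone. The associated payoffs are
\[
V^i_\sigma(\vt)=E\bigl[Y^i_{\sigma(\vt)}\bigm|\F_\vt\bigr].
\]

\subsection{Sufficient equilibrium conditions}

A stopping time $s\geq\vt$ is \emph{acceptable from $\vt$} if, for all $i\in N$ and $\tau\in\T$,
\begin{equation}\label{acc}
K^i_\tau\leq E\bigl[Y^i_s\bigm|\F_\tau\bigr]\quad\text{on }\{\vt\leq\tau<s\}.
\end{equation}
No firm would then end the game early, even if it could choose its role. A schedule $\sigma$ is \emph{acceptable} if each $\sigma(\vt)$ is acceptable from $\vt$. In that case $V^i_\sigma(\vt)\geq Y^i_\vt\geq F^i_\vt$.

Someone must also want to invest at the $\sigma$-dates. Let $\sigma^i$ be the schedule of those $\sigma$-dates at which firm $i$ is ready (Lemma \ref{lem:sched}), and let $\sigma^{-i}=\min_{j\neq i}\sigma^j$ be the deadline that its rivals impose. For a deadline $\eta$ put
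\[
\Phi^i(\tau,\eta)=K^i_\tau\indi{\tau<\eta}+Y^i_\eta\indi{\tau\geq\eta}.
\]
As $Y^i\leq K^i$, a later deadline does no harm:
\begin{equation}\label{mono}
\Phi^i(\tau,\eta)\leq\Phi^i(\tau,\eta')\quad\text{if }\tau\leq\eta\leq\eta'.
\end{equation}
The schedule $\sigma$ is \emph{credible} if
\begin{enumerate}[label={\rm(C\arabic*)}]
\item some firm is ready at every $\sigma$-date, or equivalently $\sigma\geq\min_iw^i$, and
\item $E[\Phi^i(\tau,\sigma^{-i}(\vt))\mid\F_\vt]\leq K^i_\vt$ for all $i$, all $\vt$ with $\sigma(\vt)=\vt$ and all $\tau\geq\vt$.
\end{enumerate}
Condition (C2) holds trivially where a rival of $i$ is ready. Elsewhere it says that immediate investment solves a constrained stopping problem of the only ready firm. Let $\cE$ be the set of schedules that are acceptable and credible.

\begin{lemma}\label{lem:suff}
For any tie rule and $\sigma\in\cE$, the profile $(\sigma^1,\dots,\sigma^n)$ is a contested subgame perfect equilibrium with first-investment schedule $\sigma$ and payoffs $V^i_\sigma$.
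\end{lemma}

\subsection{Necessary equilibrium conditions}

A firm cannot choose to become follower, so \eqref{acc} may seem too demanding. It can, however, secure the follower payoff by waiting until it is ready. The next lemma adapts the argument for Lemma 3.3 of \citet{Steg18}.

\begin{lemma}\label{lem:secure}
Let $\tau\in\T$ and $\nu=w^i(\tau)$, and let $\eta$ be the earliest plan of firm $i$'s rivals. As $\delta\downarrow0$, its realized payoff from the plan $\nu+\delta$ converges a.s.\ and in $L^1$ to $L^i_\nu\indi{\nu<\eta}+F^i_\eta\indi{\eta\leq\nu}$. Given $\F_\tau$, this limit has expectation at least $K^i_\tau$ on $\{\tau<\eta\}$.

Consequently, if a Nash equilibrium at $\vt$ has first investment at $s$ and realized payoffs $Z^i$, then
\begin{equation}\label{nash}
K^i_\tau\leq E[Z^i\mid\F_\tau]\quad\text{on }\{\vt\leq\tau<s\},\text{ for all }i\text{ and }\tau.
\end{equation}
\end{lemma}

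\begin{proposition}\label{prop:nec}
Let $\sigma$ be the first-investment schedule of a subgame perfect equilibrium. If the equilibrium is contested or the tie rule is frictionless, then $\sigma\in\cE$ and the payoffs are $V^i_\sigma$. In the first case the strategies are $\sigma^1,\dots,\sigma^n$.
\end{proposition}

Under a frictionless rule each firm can claim its share by joining the first investment, and these claims exhaust the total. That pins down the payoffs, whoever actually takes part.

\subsection{The lattice of equilibria}

Acceptability limits delay, whereas credibility limits early investment. To satisfy both, we start from any credible schedule and move investment forward no more than acceptability requires.

\begin{lemma}\label{lem:hat}
Suppose the tie rule respects seniority, and let $\rho$ be a schedule. For each $\vt$ there is a latest stopping time $\hat\rho(\vt)\leq\rho(\vt)$ that is acceptable from $\vt$. These times form a schedule $\hat\rho$.
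\end{lemma}

Seniority is needed to pass to increasing limits of acceptable times. If such times keep increasing, every firm must expect nearly $K^i$ from them. This is feasible only if at most one firm retains a first-mover advantage as the limit is approached. Seniority protects that firm against a drop at the limit.

\begin{lemma}\label{lem:cred}
\begin{enumerate}
\item The essential infimum of any nonempty family of credible schedules is credible.
\item If the tie rule respects seniority and $\rho$ is credible, then $\hat\rho\in\cE$.
\end{enumerate}
\end{lemma}

The schedule $\rho\equiv\infty$ is credible, so there is always a starting point. We obtain the main result.

\begin{theorem}\label{thm:lattice}
Assume \eqref{ext}, and suppose the tie rule respects seniority.
\begin{enumerate}
\item $(\cE,\leq)$ is a nonempty complete lattice. The infimum of a subset is $\hat\rho$, where $\rho$ is its essential infimum. The greatest element $\sigma_*$ assigns to each $\vt$ the latest stopping time that is acceptable from $\vt$.
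\item The map $\sigma\mapsto(\sigma^1,\dots,\sigma^n)$ is a bijection from $\cE$ onto the contested subgame perfect equilibria. If the rule is frictionless, $\cE$ is the set of first-investment schedules of all subgame perfect equilibria. In both cases the payoffs are $V^i_\sigma$.
\item If $\sigma\leq\sigma'$ in $\cE$, then $V^i_\sigma(\vt)\leq V^i_{\sigma'}(\vt)$ for all $i\in N$ and $\vt\in\T$.
\end{enumerate}
\end{theorem}

Finding the best of these equilibria is thus a single nonstrategic problem, namely to stop as late as possible subject to \eqref{acc}. Credibility need not be checked.

\subsection{The equilibrium with least preemption}

The firms might hope to do better than $\sigma_*$ by randomizing, or by threats that are not subgame perfect. A \emph{mixed plan} at $\vt$ is an adapted, right-continuous, nondecreasing process $G^i$ that vanishes before $\vt$ and has $G^i_\infty=1$. The firm privately draws $u$ uniformly from $[0,1)$, independently of everything else, and follows the plan $\inf\{t\mid G^i_t>u\}$. Payoffs are averaged over the draws.

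\begin{theorem}\label{thm:best}
Assume \eqref{ext} and let $\vt\in\T$.
\begin{enumerate}
\item Suppose the tie rule is frictionless and respects seniority. In every Nash equilibrium at $\vt$, pure or mixed, the first investment occurs no later than $\sigma_*(\vt)$, and each firm $i$ obtains at most $V^i_{\sigma_*}(\vt)$.
\item Suppose all martingales and all $L^i$ are continuous, and let the tie rule be arbitrary. In every pure Nash equilibrium at $\vt$, the first investment occurs no later than $\sigma_*(\vt)$. Each firm $i$ obtains at most $V^i_{\sigma_*}(\vt)$ outside the event $\{\sigma_*(\vt)=\vt,\ |A_\vt|\geq2\}$.
\end{enumerate}
\end{theorem}

The reason for (i) is that a firm which is still waiting expects at least its follower payoff. A rival's random early investment is therefore never good news, and removing all such investments leaves an acceptable time. Part (ii) applies, for instance, to the model of \citet{PK06} on the Brownian filtration, with the tie rule of \citet{Steg18}.

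\section{Applications}\label{sec:appl}

Let now $n=2$, and let $\cP=\{D^1>0,\,D^2>0\}$ be the preemption region.

\subsection{Ordered firms}\label{subsec:ordered}

\citet{Steg18} assumes, in addition to \eqref{ext}, that
\begin{equation}\label{order}
\pi^{B2}-\pi^{F2}\leq\pi^{B1}-\pi^{F1}\quad\text{and}\quad\pi^{L2}-\pi^{F2}\leq\pi^{L1}-\pi^{F1}.
\end{equation}
His Lemmas 3.1 and 3.2 show that then $\tau_F^1\leq\tau_F^2$ and $D^1\geq D^2$. Take $w^1=\underline w^1$ and $w^2=\overline w^2$. Then firm $1$ is ready whenever firm $2$ is, and $w^2(\vt)$ is the minimum of $\tau_F^2(\vt)$ and the first hitting time of $\cP$. As $L^i=F^i=M^i$ at $\tau_F^2$-dates, the shares $p^i(\{1,2\})=0$ give exactly his game. The equilibria of his Theorem 3.4 are contested ones with $\sigma\leq w^2$.

To make this rule respect seniority, let firm $1$ win a tie when firm $2$'s advantage has just arisen:
\begin{equation}\label{amend}
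p^1_t(\{1,2\})=\indi{\{t>0,\ D^2_{t-}\leq0\}},\qquad p^2_t(\{1,2\})=0.
\end{equation}
This changes no payoff if $D^2$ is lower semicontinuous from the left, which is the hypothesis of his Proposition 3.5. The reduction to a monopoly problem now holds without that hypothesis.

\begin{corollary}\label{cor:ordered}
Assume \eqref{ext} and \eqref{order}, with the tie rule given by $w^1=\underline w^1$, $w^2=\overline w^2$ and \eqref{amend}. Let $\tau_*(\vt)$ be the latest solution of
\begin{equation}\label{monop}
\esssup_{\vt\leq\tau\leq w^2(\vt)}E\biggl[\int_0^\tau\pi^{01}_s\,ds+\int_\tau^\infty\pi^{L1}_s\,ds\biggm|\F_\vt\biggr].
\end{equation}
Then $(\tau_*,w^2)$ is a subgame perfect equilibrium. If $\pi^{02}=\pi^{F2}$, as when firm $2$ is an entrant, then $\tau_*=\sigma_*$, and all contested subgame perfect equilibria have the same payoffs.
\end{corollary}

Without \eqref{order}, even two entrants can avoid preemption in $\cP$. Let $\pi^{0i}=\pi^{Fi}=0$ and $\pi^{Bi}=-\indi{[0,2)}$, so that $F^i=0$. At time $1$ a fair coin selects one firm, which has $\pi^{Li}=3\cdot\indi{[1,2)}$, while the other has $\pi^{Li}=-\indi{[1,2)}$. Before time $1$ both firms have $L^i=1>F^i$. Still, time $1$ is acceptable from $0$, as it promises each firm $3/2$. Every tie rule respects seniority here, so each firm gets at least $3/2$ under $\sigma_*$.

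\subsection{A scheduled announcement}

\citet{Steg18} points out that a jump into $\cP$ may leave firm $1$'s stopping problem without a solution. Such a jump can in fact rule out every pure equilibrium, and no priority share below one prevents this in all models.

\begin{proposition}\label{prop:none}
For every $\kappa\in[0,1)$ there is a duopoly with bounded revenues satisfying \eqref{ext} and \eqref{order} that has no pure subgame perfect equilibrium under any tie rule with $p^1(\{1,2\})\leq\kappa$.
\end{proposition}

In the example, news at time $1$ is likely to turn firm $2$ into an equal competitor. Firm $1$ wants to invest as late as possible, but strictly before the news.

\subsection{Endogenous tie-breaking}

\citet{RS17} generalize the strategies of \citet{FT85}, so that the firms resolve ties themselves. An \emph{extended mixed strategy} specifies for each $\vt$ a mixed plan $G_i^\vt$ and a progressively measurable process $\alpha_i^\vt$ with values in $[0,1]$. The latter is right-continuous where it lies in $(0,1)$, and positive only where $G_i^\vt=1$. From any $\vt'\geq\vt$ on, time consistency requires $\alpha_i^\vt=\alpha_i^{\vt'}$ and $G_i^\vt=G_i^\vt(\vt'-)+(1-G_i^\vt(\vt'-))G_i^{\vt'}$.

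Call $(G_j,\alpha_j)$ \emph{simple} if $G_j=\indi{[\eta_j,\infty]}$, where $\eta_j=\inf\{t\geq\vt\mid\alpha_j(t)>0\}$. We use two properties of the payoffs \citep[Definitions 2.8 and 2.9 and the beginning of Section 3]{RS17}.
\begin{enumerate}[label={\rm(E\arabic*)}]
\item Against a simple strategy of firm $j$, any $(G_i,\alpha_i)$ yields firm $i$ the conditional expectation of $\int_{[\vt,\eta_j)}L^i\,dG_i+(1-G_i(\eta_j-))\Psi$, where $\Psi$ is at most the value of $\max\{F^i,\alpha_jM^i+(1-\alpha_j)L^i\}$ at $\eta_j$.
\item If both strategies are simple, the game ends at $\eta_1\wedge\eta_2$. If $\alpha_1\vee\alpha_2=1$ or $\alpha_1\wedge\alpha_2>0$ at that time, then firm $i$ leads with probability $\alpha_i(1-\alpha_j)/(\alpha_1+\alpha_2-\alpha_1\alpha_2)$. With the remaining probability both invest.
\end{enumerate}

\begin{theorem}\label{thm:RS}
Every duopoly satisfying \eqref{ext} has a subgame perfect equilibrium in extended mixed strategies.
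\end{theorem}

Seniority here becomes part of equilibrium play. When the state jumps into $\cP$, the newcomer stands back for that one instant, which costs it nothing because preemption would also leave it with its follower payoff. It is prepared to preempt immediately afterwards, so the senior firm cannot delay.

\section{Conclusion}\label{sec:conc}

Negative externalities suffice to order the contested equilibria of preemptive investment games, provided that ties respect seniority. With frictionless tie-breaking, the firms even agree on a best equilibrium among all pure and mixed ones, however asymmetric they are.

The proofs use revenues mainly through Lemma \ref{lem:reg}, which also marks the limits of the results. We do not treat positive externalities, under which waiting may reduce a follower's payoff. Nor do we treat oligopolies in which revenues depend on the number or identity of the rivals that have invested, so that the followers play a further game. For extended mixed strategies we have proved existence, but not a ranking.

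\appendix

\section{Technical results}\label{app:tech}

\begin{lemma}\label{lem:sched}
\begin{enumerate}
\item For a schedule $\sigma$ and any $\vt,\vt'\in\T$, we have $\sigma(\vt')=\sigma(\vt)$ on $\{\vt\leq\vt'\leq\sigma(\vt)\}$ and $\sigma(\vt)\leq\sigma(\vt')$ on $\{\vt\leq\vt'\}$.
\item The essential infimum of a nonempty family of schedules, taken for each $\vt$, is a schedule.
\item For two schedules there is a schedule whose dates are exactly their common dates.
\item A nonempty set $\cH\subset\T$ that is closed under limits of increasing (decreasing) sequences has a maximal (minimal) element.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For the equality apply \eqref{cons} to $\vt\wedge\vt'\leq\vt$ and to $\vt\wedge\vt'\leq\vt'$. The inequality follows, since $\sigma(\vt')\geq\vt'$.

(ii) For $\vt\leq\vt'$, both essential infima are infima over one countable subfamily, hence stopping times. Where $\vt'$ does not exceed the infimum at $\vt$, each member takes the same value at $\vt$ and $\vt'$.

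(iii) Consider the stopping times that are a.s.\ dates of both schedules. They include $\infty$, and by (i) they are closed under countable infima. So there is a least one $\eta(\vt)\geq\vt$. If $\tau$ is a common date on $\Lambda\in\F_\tau$, then by (i) the time that equals $\tau$ on $\Lambda\cap\{\tau\geq\vt\}$ and $\infty$ elsewhere is a.s.\ a common date. Hence $\eta(\vt)\leq\tau$ on $\Lambda\cap\{\tau\geq\vt\}$. This yields \eqref{cons} for $\eta$ and identifies its dates.

(iv) Let $\varphi$ be continuous, bounded and strictly increasing on $[0,\infty]$. Given $\theta_k\in\cH$, choose $\theta_{k+1}\geq\theta_k$ in $\cH$ such that $E\varphi(\theta_{k+1})$ is within $1/k$ of the supremum over all such choices. The limit is maximal. The other case is symmetric.
\end{proof}

\begin{lemma}\label{lem:concat}
Let $s$ be acceptable from $\vt$. Then $Y^i_\tau\leq E[Y^i_s\mid\F_\tau]$ on $\{\vt\leq\tau\leq s\}$, and $s\vee\vt'$ is acceptable from any $\vt'\geq\vt$. Every time that is acceptable from $s$ is acceptable from $\vt$. If $s'$ is also acceptable from $\vt$, so is $s\vee s'$.
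\end{lemma}

\begin{proof}
The first two claims follow from \eqref{acc} and $Y^i\leq K^i$. If $s''$ is acceptable from $s$, then $Y^i_s\leq E[Y^i_{s''}\mid\F_s]$, and iterated expectations extend \eqref{acc} for $s''$ to $\{\vt\leq\tau<s\}$. Finally, $s'\vee s$ is acceptable from $s$, hence from $\vt$.
\end{proof}

\begin{lemma}\label{lem:limit}
Suppose the tie rule respects seniority. Let $\vt\leq\theta_k\uparrow\zeta$ in $\T$ and $B=\{\theta_k<\zeta\text{ for all }k\}$. For each $i$ let $(\xi^i_k)_k$ be uniformly integrable, and assume that
\begin{enumerate}[label={\rm(\alph*)}]
\item $K^i_\tau\leq E[\xi^i_k\mid\F_\tau]$ on $\{\vt\leq\tau<\theta_k\}$ for all $\tau\in\T$;
\item off $B$, $\xi^i_k=Y^i_\zeta$ for all large $k$;
\item on $B$, $\xi^i_k\leq F^i_{\zeta-}+q^i_k(D^i_{\zeta-})^++\varepsilon_k$ for random variables with $q^i_k\geq0$, $\sum_iq^i_k\leq1$ and $\varepsilon_k\to0$.
\end{enumerate}
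Then $\zeta$ is acceptable from $\vt$. Moreover, every common lower bound of the $E[\xi^i_k\mid\F_\vt]$, $k\geq1$, is at most $E[Y^i_\zeta\mid\F_\vt]$.
\end{lemma}

\begin{proof}
By \citet{Komlos67}, an $L^1$-bounded sequence has a subsequence all of whose subsequences have a.s.\ convergent Ces\`aro means. So along one subsequence the Ces\`aro means of all $\xi^i_k$ and $q^i_k$ converge a.s., and by uniform integrability in $L^1$, to some $y^i$ and $q^i$. Then $y^i=Y^i_\zeta$ off $B$, $y^i\leq F^i_{\zeta-}+q^i(D^i_{\zeta-})^+$ on $B$, and
\begin{equation}\label{ylim}
K^i_\tau\leq E[y^i\mid\F_\tau]\quad\text{on }\{\vt\leq\tau<\zeta\}.
\end{equation}
The $\sigma$-field $\G=\bigvee_k\F_{\theta_k}$ contains $B$, and the left limits at $\zeta$ are $\G$-measurable on $B$. Taking $\tau=\theta_k$ in \eqref{ylim} and letting $k\to\infty$ gives
\[
K^i_{\zeta-}\leq E[y^i\mid\G]\leq F^i_{\zeta-}+E[q^i\mid\G](D^i_{\zeta-})^+\leq K^i_{\zeta-}\quad\text{on }B.
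\]
Thus $E[q^i\mid\G]=1$ on $B_i=B\cap\{D^i_{\zeta-}>0\}$, so the events $B_i\in\G$ are disjoint. On them $0<\zeta<\infty$.

The time that equals $\zeta$ on $B$ and $\infty$ elsewhere is predictable. It is announced by the times that equal $\theta_k\wedge k$ on $\{\theta_k<\zeta\}$ and $k$ elsewhere. By \eqref{sen}, $Y^i_\zeta\geq L^i_\zeta$ on $B_i$, where $K^i_{\zeta-}=L^i_{\zeta-}$. On $B\setminus B_i$ we have $Y^i_\zeta\geq F^i_\zeta$ and $K^i_{\zeta-}=F^i_{\zeta-}$. Lemma \ref{lem:reg}(ii) therefore gives $K^i_{\zeta-}\leq E[Y^i_\zeta\mid\G]$ on $B$. It follows that $E[y^i\mid\G]\leq E[Y^i_\zeta\mid\G]$ everywhere. Both claims follow, because $\G$ contains $\F_\vt$ and every $\F_\tau$-measurable subset of $\{\tau<\zeta\}$.
\end{proof}

Call firm $j$ \emph{passive} at $\tau$ where $D^j_\tau\leq0$ and $\tau_F^j(\tau)>\tau$. A firm that is not ready is passive. The next lemma shows that a passive firm does not object if investment dates are skipped.

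\begin{lemma}\label{lem:passive}
Let $\sigma$ be an acceptable schedule and $\vt\leq\eta$. If firm $j$ is passive at all $\sigma$-dates in $[\vt,\eta)$, then $K^j_\tau\leq E[V^j_\sigma(\eta)\mid\F_\tau]$ on $\{\vt\leq\tau<\eta\}$ for all $\tau\in\T$.
\end{lemma}

\begin{proof}
We may assume $\tau\in[\vt,\eta]$. Write $V=V^j_\sigma$. At $\sigma$-dates in $[\vt,\eta)$ we have $V=F^j=K^j$. Together with acceptability, this gives $K^j_\tau\leq V(\tau)$ on $\{\tau<\eta\}$.

For stopping times $\theta\in[\tau,\eta]$ put $X_\theta=F^j_\theta\indi{\theta<\eta}+V(\eta)\indi{\theta=\eta}\geq F^j_\theta$. At $\sigma(\theta)\wedge\eta$, $X$ agrees with $V$, and $\sigma$ has the same value there as at $\theta$. Hence
\begin{equation}\label{VX}
V(\theta)=E[X_{\sigma(\theta)\wedge\eta}\mid\F_\theta].
\end{equation}
Let $\cH$ be the set of stopping times $\theta\in[\tau,\eta]$ with $V(\tau)\leq E[X_\theta\mid\F_\tau]$. It is nonempty by \eqref{VX}, and we must show $\eta\in\cH$.

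If $\theta_k\uparrow\theta$, then $X_{\theta_k}\to F^j_{\theta-}$ where $\theta_k<\theta$ for all $k$, and $X_{\theta_k}\to X_\theta$ elsewhere. By uniform integrability, Lemma \ref{lem:reg}(ii) and $X_\theta\geq F^j_\theta$, the set $\cH$ is closed under increasing limits. Let $\theta$ be maximal in it, and put $\theta'=\tau_F^j(\theta)\wedge\eta$ and $\theta''=\sigma(\theta')\wedge\eta$. On $\{\theta<\eta\}$, Lemma \ref{lem:reg}(iii) and \eqref{VX} yield
\[
X_\theta=F^j_\theta\leq E[F^j_{\theta'}\mid\F_\theta]\leq E[V(\theta')\mid\F_\theta]=E[X_{\theta''}\mid\F_\theta].
\]
So $\theta''\in\cH$, whence $\theta''=\theta'=\theta$. On $\{\theta<\eta\}$, $\theta$ is then a $\sigma$-date with $\tau_F^j(\theta)=\theta$. By passivity this event is null.
\end{proof}

\begin{lemma}\label{lem:delay}
Suppose the tie rule respects seniority. Let $\rho$ be credible, $\sigma=\hat\rho$ and $\sigma(\vt)=\vt\leq\eta\leq\rho^{-i}(\vt)$. If all rivals of firm $i$ are passive at all $\sigma$-dates in $[\vt,\eta)$, then $E[\Phi^i(\tau,\eta)\mid\F_\vt]\leq Y^i_\vt$ for all $\tau\geq\vt$.
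\end{lemma}

\begin{proof}
At $\sigma$-dates in $[\vt,\eta)$ we have $K^i=Y^i$. Hence $\Phi^i(\vt,\eta)=Y^i_\vt$ and, by acceptability,
\begin{equation}\label{PhiV}
\Phi^i(\theta,\eta)\leq V^i_\sigma(\theta)\quad\text{for all stopping times }\theta\in[\vt,\eta].
\end{equation}
It suffices to prove $E\Phi^i(\tau,\eta)\leq E\Phi^i(\vt,\eta)$ for all $\tau\in[\vt,\eta]$, because $\tau$ can be replaced by $\vt$ on any event in $\F_\vt$.

The stopping times $\tau'\in[\vt,\eta]$ with $E\Phi^i(\tau',\eta)\geq E\Phi^i(\tau,\eta)$ are closed under decreasing limits, since $\Phi^i(\cdot,\eta)$ is right-continuous and of class (D). Let $\tau'$ be a minimal one. We show $\tau'=\vt$. For every $\theta\in\T$,
\begin{equation}\label{strict}
K^i_\theta<E[\Phi^i(\tau',\eta)\mid\F_\theta]\quad\text{on }\{\vt\leq\theta<\tau'\},
\end{equation}
as otherwise replacing $\tau'$ by $\theta$ where the inequality fails would contradict minimality.

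Take first $\theta=\rho(\vt)$, so that $\rho^{-i}(\theta)=\rho^{-i}(\vt)\geq\eta$. By \eqref{mono} and (C2) for $\rho$, the right-hand side of \eqref{strict} is at most $K^i_\theta$ on $\{\theta<\tau'\}$. Hence $\tau'\leq\rho(\vt)$, and $s:=\sigma(\tau')\leq\rho(\tau')=\rho(\vt)$.

Next, every firm $l$ satisfies $K^l_\theta\leq E[V^l_\sigma(\tau')\mid\F_\theta]=E[Y^l_s\mid\F_\theta]$ on $\{\vt\leq\theta<\tau'\}$, for all $\theta\in\T$. For $l=i$ this follows from \eqref{strict} and \eqref{PhiV}. For the rivals it is Lemma \ref{lem:passive} with $\tau'$ in place of $\eta$. As $s$ is acceptable from $\tau'$, it is acceptable from $\vt$. By the definition of $\hat\rho$, we get $\tau'\leq s\leq\sigma(\vt)=\vt$.
\end{proof}

\begin{lemma}\label{lem:terminal}
Suppose the tie rule is frictionless. Let $(G^i)$ be a Nash equilibrium in mixed plans at $\vt$, and let $\theta\geq\vt$. Let $\Lambda$ be the event that $G^i_{\theta-}<1$ for all $i$ and $G^l_\theta=1$ for some $l$. On $\Lambda$, only ready firms plan $\theta$ with positive probability. Given that nobody invests before $\theta$, firm $i$'s payoff averaged over the draws is $Y^i_\theta$ on $\Lambda$.
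\end{lemma}

\begin{proof}
The claims are trivial where $\theta=\infty$. On any $\F_\theta$-measurable part of $\Lambda$, a firm can change its mixed plan from $\theta$ on without affecting earlier outcomes, and $\theta$ is reached with positive probability. If $D^i_\theta<0$, planning $\theta$ yields at most $L^i_\theta<F^i_\theta$, whereas the plans $w^i(\theta)+\delta$ yield at least $F^i_\theta$ in the limit, by Lemma \ref{lem:secure}. This proves the first claim.

Given that $\theta$ is reached, the game ends there. So the averaged payoffs are $F^i_\theta+q^i(D^i_\theta)^+$ with $q^i\geq0$ and $\sum_iq^i\leq1$. By planning $\theta$ for sure, a firm $i\in A_\theta$ gets at least the share $p^i_\theta(A_\theta)$, because shares decrease in $C$. Hence $q^i\geq p^i_\theta(A_\theta)$. These lower bounds sum to one if $A_\theta\neq\emptyset$, so they hold with equality.
\end{proof}

\section{Proofs}\label{app:proof}

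\begin{proof}[{\bf Proof of Lemma \ref{lem:reg}}]
We use the decompositions from Lemma A.4 of \citet{Steg18}. The process $\int_0^t(\pi^{Fi}_s-\pi^{Bi}_s)\,ds$ is continuous on $[0,\infty]$ and has an integrable bound. By the theory of optimal stopping \citep{EK81}, its Snell envelope $U^i$ is a uniformly integrable martingale minus a continuous, adapted, nondecreasing and integrable process $a^i$, and the latest optimal time is $\tau_F^i(\vt)=\inf\{t\geq\vt\mid a^i_t>a^i_\vt\}$. So $\tau_F^i$ is a schedule, and it is pathwise nondecreasing and right-continuous. With $b^i_t=E[\int_0^\infty\pi^{Bi}_s\,ds\mid\F_t]$,
\begin{align}
F^i_\tau&=\int_0^\tau(\pi^{0i}_s-\pi^{Fi}_s)\,ds+b^i_\tau+U^i_\tau,\qquad M^i_\tau=\int_0^\tau(\pi^{0i}_s-\pi^{Bi}_s)\,ds+b^i_\tau,\label{Fdec}\\
L^i_\tau&=\int_0^\tau(\pi^{0i}_s-\pi^{Li}_s)\,ds+b^i_\tau+E\biggl[\int_0^{\tau_F^{-i}(\tau)}(\pi^{Li}_s-\pi^{Bi}_s)\,ds\biggm|\F_\tau\biggr].\nonumber
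\end{align}
By \eqref{ext}, the last term is the optional projection of a nondecreasing, right-continuous process with an integrable bound. It is therefore a c\`adl\`ag submartingale of class (D) \citep[Theorem VI.47]{DM82}. Thus $L^i$ and $F^i$ are each the sum of such a submartingale and a continuous adapted process with an integrable bound. This gives (ii) by optional sampling and martingale convergence.

All three payoffs differ from $\int_0^t\pi^{0i}_s\,ds$ by at most $E[\int_t^\infty(|\pi^{Li}_s|+|\pi^{Fi}_s|+|\pi^{Bi}_s|)\,ds\mid\F_t]$, which tends to zero. The inequalities for $M^i$ and the identities in (iii) follow from the definitions and \eqref{ext}. Finally, let $\vt\leq\tau\leq\tau'\leq\tau_F^i(\vt)$. The follower reacts at the same time from $\tau$ and from $\tau'$, so $E[F^i_{\tau'}\mid\F_\tau]-F^i_\tau=E[\int_\tau^{\tau'}(\pi^{0i}_s-\pi^{Fi}_s)\,ds\mid\F_\tau]\geq0$.
\end{proof}

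\begin{proof}[{\bf Proof of Lemma \ref{lem:suff}}]
Fix $\vt$ and put $s=\sigma(\vt)$. We have $\sigma^i(\vt)\geq s$, with equality exactly for the firms that are ready at $s$. By (C1) there is such a firm. So the profile is contested and pays $V^i_\sigma(\vt)$.

Let firm $i$ deviate to $\tau$, and put $\eta=\sigma^{-i}(\vt)=\sigma^{-i}(s)$. The rivals that plan $\eta$ are exactly those that are ready at $\eta$. Firm $i$ gets $L^i_\tau$ if $\tau<\eta$. It gets $Y^i_\eta$ if $\tau=\eta$ and it is ready, and at most $F^i_\eta$ in the remaining cases. So it gets at most $\Phi^i(\tau,\eta)$. Moreover,
\begin{equation}\label{ats}
E[\Phi^i(\tau\vee s,\eta)\mid\F_s]\leq Y^i_s.
\end{equation}
This is an equality on $\{\eta=s\}$. On $\{\eta>s\}$ it follows from (C2), since no rival is ready at $s$ and so $K^i_s=Y^i_s$. Using \eqref{ats} on $\{\tau\geq s\}$ and \eqref{acc} on $\{\tau<s\}$, we obtain $E[\Phi^i(\tau,\eta)\mid\F_\vt]\leq V^i_\sigma(\vt)$.
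\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:secure}}]
The payoff is $F^i_\eta$ on $\{\eta\leq\nu\}$, and it is $L^i_{\nu+\delta}$ on $\{\nu<\eta\}$ for small $\delta$. Convergence follows from Lemma \ref{lem:reg}(i). As $D^i_\nu\geq0$, the limit is at least $F^i_{\nu\wedge\eta}$. Since $\nu\leq\tau_F^i(\tau)$, its conditional expectation is at least $F^i_\tau$ on $\{\tau<\eta\}$. Where in addition $D^i_\tau>0$, we have $\nu=\tau$ and the limit is $L^i_\tau$. For \eqref{nash}, let firm $i$ switch to $\nu+\delta$ on an arbitrary $\F_\tau$-measurable subset of $\{\vt\leq\tau<s\}$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:nec}}]
Let $(\tau^i)$ be the equilibrium. In every subgame only ready firms plan the first investment, and the realized payoffs are given by $Y^i$. This holds by definition in a contested equilibrium, and by Lemma \ref{lem:terminal} with $\theta=\sigma(\vt)$ under a frictionless rule. So the payoffs are $V^i_\sigma$ and (C1) holds, and $\sigma$ is acceptable by \eqref{nash}.

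In the subgame starting at $\tau^j(\vt)$, firm $j$ plans to invest at once. That time is thus a $\sigma$-date at which $j$ is ready, so $\sigma^j\leq\tau^j$. In a contested equilibrium, $j$ plans to invest at every such date, so $\sigma^j=\tau^j$.

For (C2), let $\sigma(\vt)=\vt$, $\eta=\sigma^{-i}(\vt)$ and $\tau\geq\vt$. Let firm $i$ plan $w^i(\tau)+\delta$ on $\{\tau<\eta\}$ and $\tau^i(\eta)$ elsewhere. As $\eta\leq\tau^j(\vt)$ for $j\neq i$, the rivals' plans are those for the subgame at $\eta$, which is a $\sigma$-date. So firm $i$ gets $Y^i_\eta$ on $\{\tau\geq\eta\}$. By Lemma \ref{lem:secure}, its payoff as $\delta\downarrow0$ is at least $E[\Phi^i(\tau,\eta)\mid\F_\vt]$. This cannot exceed the equilibrium payoff $Y^i_\vt\leq K^i_\vt$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:hat}}]
Consider the stopping times in $[\vt,\rho(\vt)]$ that are acceptable from $\vt$. They include $\vt$ and are closed under maxima by Lemma \ref{lem:concat}. They are closed under increasing limits by Lemma \ref{lem:limit}, applied with $\xi^i_k=Y^i_{\theta_k}$ and $q^i_k=p^i_{\theta_k}(A_{\theta_k})$. So there is a maximal one, and it is the latest.

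Let $\vt\leq\vt'$, $s=\hat\rho(\vt)$ and $s'=\hat\rho(\vt')$. As $s\vee\vt'\leq\rho(\vt')$ is acceptable from $\vt'$, we have $s\leq s'$. On $\Lambda=\{\vt'\leq s\}$ we have $\rho(\vt')=\rho(\vt)$. The stopping time that equals $s'$ on $\Lambda$ and $s$ elsewhere is thus at most $\rho(\vt)$. It is acceptable from $s$, hence from $\vt$, so it is at most $s$. This proves \eqref{cons}.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:cred}}]
(i) Let $\sigma$ be the essential infimum. It inherits the bound $\sigma\geq\min_iw^i$. For (C2), let $\sigma(\vt)=\vt$, $\eta=\sigma^{-i}(\vt)$ and, without loss of generality, $\tau\in[\vt,\eta]$. For a member $\rho$ of the family and $\theta=\rho(\vt)$, the inequality $\sigma\leq\rho$ implies $\eta\leq\rho^{-i}(\vt)=\rho^{-i}(\theta)$. By \eqref{mono} and (C2) for $\rho$,
\[
E[\Phi^i(\tau,\eta)\mid\F_\theta]\leq K^i_\theta\quad\text{on }\{\theta<\tau\}.
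\]
This remains true if $\theta$ is a minimum of finitely many such times, and some sequence of these minima decreases to $\vt$. Right-continuity of $K^i$ and of the filtration gives (C2) on $\{\vt<\tau\}$. On $\{\tau=\vt\}$ it is trivial.

(ii) Let $w=\min_iw^i$. On $[\vt,w(\vt))$ we have $K^i=F^i$ for all $i$, and $F^i\leq Y^i$ is a submartingale on $[\vt,w(\vt)]$. So $w$ is acceptable. As $w\leq\rho$, it follows that $w\leq\sigma:=\hat\rho$, which is (C1). For (C2) apply Lemma \ref{lem:delay} with $\eta=\sigma^{-i}(\vt)\leq\rho^{-i}(\vt)$. At $\sigma$-dates in $[\vt,\eta)$ the rivals are not ready, hence passive.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lattice}}]
Let $\rho$ be the essential infimum of a subset of $\cE$, with $\rho\equiv\infty$ for the empty set. By Lemma \ref{lem:cred}, $\rho$ is credible and $\hat\rho\in\cE$. Clearly $\hat\rho$ is a lower bound of the subset. Any lower bound in $\cE$ is acceptable and at most $\rho$, hence at most $\hat\rho$. So every subset has an infimum in $\cE$, which makes $\cE$ a complete lattice. The empty set yields $\sigma_*$. Part (ii) combines Lemma \ref{lem:suff} and Proposition \ref{prop:nec}. Part (iii) follows from the first claim of Lemma \ref{lem:concat} with $s=\sigma'(\vt)$ and $\tau=\sigma(\vt)$.
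\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:best}}]
(i) Let $(G^i)$ be the equilibrium. Choose $u_k\uparrow1$ in $(0,1)$, and put
\[
\theta_k=\min_i\inf\{t\mid G^i_t>u_k\},\qquad\zeta=\lim_k\theta_k,\qquad G^{i,k}=\indi{[\theta_k,\infty]}\frac{G^i-G^i_{\theta_k-}}{1-G^i_{\theta_k-}}.
\]
Here $G^i_{\theta_k-}\leq u_k$. In each state some firm $l$ has $G^l_{\theta_k}\geq u_k$ infinitely often. Then $G^l_\zeta=1$, so the first investment occurs by $\zeta$. Let $\xi^i_k$ be firm $i$'s realized payoff under the plans $(G^{j,k})_j$, averaged over the draws. These are averages of members of a uniformly integrable family, hence uniformly integrable.

We verify the hypotheses of Lemma \ref{lem:limit}. Condition (b) follows from Lemma \ref{lem:terminal} with $\theta=\theta_k$. On $B$ we even have $G^l_{\zeta-}=1$, so under $(G^{j,k})_j$ the game ends in $[\theta_k,\zeta)$. Averaging \eqref{share} and using the existence of left limits gives (c).

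For (a), fix $i$ and $k$, and write $\theta=\theta_k$ and $\xi=\xi^i_k$. The process $G^i-(1-u_k)G^{i,k}$ is nondecreasing, so $G^i$ is a strict convex combination of $G^{i,k}$ and another mixed plan. Payoffs are affine in a firm's own mixed plan. Hence $G^{i,k}$ is a best reply, too.

Let $H=\prod_{j\neq i}(1-G^j)$ and $\gamma(v)=\inf\{t\mid1-H_t>v\}$. For uniform $v\in[0,1)$, $\gamma(v)$ has in each state the distribution of the rivals' earliest plan. So the averaged realized payoff from $G^{i,k}$ is
\begin{equation}\label{real}
\int_0^1\bigl(F^i_{\gamma(v)}\indi{\gamma(v)<\theta}+\xi\indi{\gamma(v)\geq\theta}\bigr)\,dv.
\end{equation}
Let firm $i$ switch to $w^i(\tau)+\delta$ on an $\F_\tau$-measurable subset of $\{\vt\leq\tau<\theta\}$. The terms with $\gamma(v)\leq\tau$ do not change, and the other $v$ have measure $H_\tau$. By Lemma \ref{lem:secure}, on $\{\vt\leq\tau<\theta\}$,
\[
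H_\tau K^i_\tau\leq E\biggl[\int_0^1\bigl(F^i_{\gamma(v)}\indi{\tau<\gamma(v)<\theta}+\xi\indi{\gamma(v)\geq\theta}\bigr)\,dv\biggm|\F_\tau\biggr].
\]
If $K^i$ and $F^i$ are both replaced by the martingale $m_t=E[\xi\mid\F_t]$, this holds with equality by optional sampling. Subtract that equality and put $X=(K^i-m)^+\indi{[\vt,\theta)}$. Since $F^i\leq K^i$, and $H\geq c:=(1-u_k)^{n-1}$ before $\theta$, we get
\begin{equation}\label{gron}
c\,E[X_\tau]\leq\int_0^1E\bigl[X_{\gamma(v)}\indi{\gamma(v)>\tau}\bigr]\,dv\qquad\text{for all }\tau\in\T.
\end{equation}
The bounded function $f(u)=E[X_{\gamma(u)}]\geq0$ thus satisfies $cf(u)\leq\int_u^1f(v)\,dv$. By Gronwall's inequality $f=0$. Then \eqref{gron} gives $X_\tau=0$ for all $\tau$, which is (a).

In particular $F^i_{\gamma(v)}\leq m_{\gamma(v)}$ on $\{\gamma(v)<\theta\}$. By \eqref{real}, firm $i$'s equilibrium payoff is at most $E[\xi^i_k\mid\F_\vt]$, for every $k$. Lemma \ref{lem:limit} shows that it is at most $E[Y^i_\zeta\mid\F_\vt]$ and that $\zeta$ is acceptable from $\vt$. So $\zeta\leq\sigma_*(\vt)$, and $E[Y^i_\zeta\mid\F_\vt]\leq V^i_{\sigma_*}(\vt)$ by Lemma \ref{lem:concat}.

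(ii) By \eqref{Fdec} the $F^i$ are continuous, so every tie rule respects seniority. Let $s$ be the time of the first investment, and let $Z^i$ be the realized payoffs. Apply \eqref{nash} at rational times. Continuity yields $K^i_s\leq Z^i$ on $\{s>\vt\}$ for all $i$. By \eqref{share}, then $|A_s|\leq1$ and $Z^i=K^i_s=Y^i_s$ on that event. So $s$ is acceptable from $\vt$, and $s\leq\sigma_*(\vt)$. The payoff bound on $\{s>\vt\}$ follows from Lemma \ref{lem:concat}. On $\{s=\vt\}$ we have $Z^i\leq K^i_\vt$, and $K^i_\vt\leq V^i_{\sigma_*}(\vt)$ if $\sigma_*(\vt)>\vt$ or $|A_\vt|\leq1$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:ordered}}]
The rule respects seniority, since $D^2_{t-}>0$ implies $D^1_{t-}>0$. The schedule $\rho=w^2$ is credible, because both firms are ready at its dates. So $\sigma=\hat\rho\in\cE$, with $\sigma^1=\sigma$ and $\sigma^2=w^2$. We show $\sigma=\tau_*$.

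Put $\eta=w^2(\vt)$. Problem \eqref{monop} has a latest solution, as it amounts to stopping a continuous process with an integrable bound. Since $\tau_F^2$ is constant on $[\vt,\eta]$, its solutions are the maximizers of $E[L^1_\tau\mid\F_\vt]$ on that interval. We may work on $\{\vt<\eta\}$. There $D^2\leq0$ on $[\vt,\eta)$, so $Y^1=K^1$ on $[\vt,\eta]$ by \eqref{amend}, and every plan $\tau\in[\vt,\eta]$ earns firm $1$ the payoff $L^1_\tau$ against $\eta$. The best reply $\sigma(\vt)$ thus solves \eqref{monop}, and $\sigma(\vt)\leq s:=\tau_*(\vt)$. Conversely, on $\{\vt\leq\tau<s\}$ we have $w^1(\tau)\leq\eta$, so
\[
K^1_\tau\leq E[L^1_{w^1(\tau)}\mid\F_\tau]\leq E[L^1_s\mid\F_\tau]\leq E[Y^1_s\mid\F_\tau]\quad\text{and}\quad K^2_\tau=F^2_\tau\leq E[Y^2_s\mid\F_\tau].
\]
Hence $s$ is acceptable from $\vt$, and $s\leq\sigma(\vt)$.

Now let $\pi^{02}=\pi^{F2}$. By \eqref{amend} and \eqref{Fdec}, $Y^2=F^2$ is a martingale minus $a^2$. For any $s$ acceptable from $\vt$, \eqref{acc} gives $(D^2_\tau)^++E[a^2_s-a^2_\tau\mid\F_\tau]\leq0$ on $\{\vt\leq\tau<s\}$. So $D^2\leq0$ on $[\vt,s)$ and $a^2_s=a^2_\vt$, which means $s\leq w^2(\vt)$. Therefore $\sigma_*=\tau_*$. In every contested equilibrium, firm $2$ then plays $w^2$ and gets $F^2_\vt$, and firm $1$ gets the value of a best reply to $w^2$.
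\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:none}}]
Choose $\lambda\in(0,1)$ with $2\kappa\lambda+3(1-\lambda)<2$, and put $c=3/(1-\lambda)$. Let the filtration be trivial before time $1$ and generated by an event $\Lambda$ of probability $\lambda$ from then on. Set $\pi^{0i}=\pi^{Fi}=0$ and
\[
\pi^{Bi}=-c\indi{[0,3)},\qquad\pi^{L1}=-\indi{[0,2)}+3\cdot\indi{[2,3)},\qquad\pi^{L2}=\pi^{L1}-c\indi{\Lambda^c}\indi{[2,3)}.
\]
Then \eqref{ext} and \eqref{order} hold, followers never invest, and $F^i=0$. Further, $L^1_t$ is $1+t$ on $[0,2]$, $9-3t$ on $[2,3]$ and zero afterwards. We have $L^2_t=t-2<0$ for $t<1$, and $L^2=L^1$ on $\Lambda$ from time $1$ on.

Suppose there is a subgame perfect equilibrium. Consider the subgame at time $1$ on $\Lambda$, and let $s$ be the earliest plan. If $s\geq3$, both firms get zero and would rather invest at $1$. If $1<s<3$, some firm gets at most $L^1_s/2$ and gains by investing slightly earlier. If only one firm plans $s=1$, it gains by a short delay. So both plan $1$, and firm $1$ gets at most $2\kappa$. Off $\Lambda$ it gets at most $3$. Its expected payoff from the subgame at time $1$ is thus below $2$.

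At time $0$, each plan is either a constant $t<1$ or a.s.\ at least $1$. Firm $2$ does not plan $t<1$, since it would get a negative payoff in the subgame at $t$. So firm $1$ earns $1+t$ from any plan $t<1$, and none of these is optimal. If its plan is at least $1$, then by \eqref{cons} both plans are those for the subgame at time $1$. Its payoff is then below $2$, and some $t<1$ is better. This is a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:RS}}]
For $j\neq i$ let $J^i=\cP\cap\{t>0,\ D^i_{t-}>0\geq D^j_{t-}\}$, and put $\cP_0=\cP\setminus(J^1\cup J^2)$. By right-continuity, every $t\in\cP$ is followed by an interval $(t,t+\varepsilon)\subset\cP_0$. As an auxiliary device take the tie rule with $w^i=\underline w^i$ and $p^i(\{1,2\})=\indi{J^i}$, which respects seniority. Both firms are ready at the dates of $\rho(\vt)=\inf\{t\geq\vt\mid t\in\cP\}$, so $\rho$ is credible and $\rho^{-i}=\rho$. Let $\sigma=\hat\rho\in\cE$. We implement the payoffs $V^i_\sigma$.

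\emph{Step 1: the $\sigma$-dates form a progressive set.} Put $\Gamma_t=\inf\{\sigma(r)\mid r>t\text{ rational}\}$. For $\tau\in\T$ let $s$ be the decreasing limit of $\sigma(\tau+1/k)$. By monotonicity, $\sigma(\tau)\leq\Gamma_\tau\leq s$. Since $\cP$ is open to the right, $s\leq\lim_k\rho(\tau+1/k)=\rho(\tau)$. On $\{\tau+1/k\leq s\}$ we have $\sigma(\tau+1/k)=s$ by \eqref{cons}. So $K^i_\theta\leq E[Y^i_s\mid\F_\theta]$ on $\{\tau<\theta<s\}$ for all $\theta\in\T$, and by right-continuity also on $\{\tau=\theta<s\}$. Thus $s$ is acceptable from $\tau$, and $\Gamma_\tau=\sigma(\tau)$.

Let $S=\{\Gamma_t=t\}$. A time $t<T$ is in $S$ if and only if for every $k$ there is a rational $r>t$ with $\sigma(r)<(t+1/k)\wedge T$. As the filtration is right-continuous, $S$ is progressive. It contains $\cP$. Since $\Gamma$ is nondecreasing, the first point of $S$ from $\vt$ on is $\sigma(\vt)$. Likewise, the set $\{\tau_F^i(t)=t\}=\{a^i_r>a^i_t\text{ for all rational }r>t\}$ is progressive, and so is the set where firm $i$ is passive.

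\emph{Step 2: the strategies.} Define progressive processes $\alpha_1,\alpha_2$ as follows, with value zero in all cases not listed.
\begin{itemize}
\item On $\cP_0$ let $\alpha_i=D^j/(L^j-M^j)\in(0,1]$, as in \citet{FT85}.
\item On $J^i$ let $\alpha_i=1$.
\item On $S\setminus\cP$ let $\alpha_i=1$ if firm $i$ is not passive. If both are passive, let $\alpha_i=1$ for the firm with the larger $D^i$, or for firm $1$ in case of equality.
\end{itemize}
Values in $(0,1)$ occur only on $\cP_0$, where $\alpha_i$ is right-continuous. Let $\eta_i(\vt)=\inf\{t\geq\vt\mid\alpha_i(t)>0\}$, $\alpha_i^\vt=\indi{[\vt,\infty)}\alpha_i$ and $G_i^\vt=\indi{[\eta_i(\vt),\infty]}$. These strategies are simple and time consistent.

As $\{\alpha_1+\alpha_2>0\}=S$, the subgame at $\vt$ ends at $s=\sigma(\vt)$. We check that the payoffs are $Y^i_s$, using (E2) where $s<\infty$. On $\cP_0$ we have $\alpha_jM^i+(1-\alpha_j)L^i=F^i$, so firm $i$ gets $F^i=Y^i$. On $J^i$ firm $i$ leads, as the auxiliary rule prescribes. Off $\cP$ we have $Y^i=K^i$ for both firms. If only firm $i$ invests there, then $D^i\geq0\geq D^j$ by Lemma \ref{lem:reg}(iii) and (C1), so both get these payoffs. If both invest, neither is passive. Then Lemma \ref{lem:reg}(iii) implies $\tau_F^1(s)=\tau_F^2(s)=s$, and hence $L^i=F^i=M^i$ for both.

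\emph{Step 3: deviations.} Put $\eta=\eta_j(\vt)=\eta_j(s)$. The bound for $\Psi$ in (E1) is at most $Y^i_\eta$. Indeed, it equals $F^i_\eta$ where $\alpha_j(\eta)>0$. Where $\alpha_j(\eta)=0$, $\eta$ lies in $J^i$ or outside $\cP$, so $Y^i_\eta=K^i_\eta$. Any deviation of firm $i$ therefore yields at most an average of values $E[\Phi^i(\tau,\eta)\mid\F_\vt]$ over plans $\tau\geq\vt$.

As $\alpha_j>0$ immediately after each point of $\cP$, we have $\eta\leq\rho(s)$. The $\sigma$-dates in $[s,\eta)$ thus lie in $S\setminus\cP$ and have $\alpha_j=0$, so firm $j$ is passive at them. Lemma \ref{lem:delay} gives \eqref{ats}. As in the proof of Lemma \ref{lem:suff}, it follows that $E[\Phi^i(\tau,\eta)\mid\F_\vt]\leq V^i_\sigma(\vt)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Carmona et~al.(2017)]{CDL17}
Carmona, R., F. Delarue and D. Lacker (2017). Mean field games of timing and models for bank runs. \emph{Appl. Math. Optim.} 76, 217--260.

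\bibitem[Christensen and Oli\'u(2026)]{CO26}
Christensen, S. and F. Oli\'u (2026). Symmetric multiplayer preemption games for diffusions with absolutely continuous and singular stopping. arXiv:2612.01589.

\bibitem[Dellacherie and Meyer(1982)]{DM82}
Dellacherie, C. and P.-A. Meyer (1982). \emph{Probabilities and Potential B}. North-Holland.

\bibitem[El~Karoui(1981)]{EK81}
El Karoui, N. (1981). Les aspects probabilistes du contr\^ole stochastique. \emph{Lecture Notes in Math.} 876, 73--238. Springer.

\bibitem[Fudenberg and Tirole(1985)]{FT85}
Fudenberg, D. and J. Tirole (1985). Preemption and rent equalization in the adoption of new technology. \emph{Rev. Econ. Stud.} 52, 383--401.

\bibitem[Grenadier(1996)]{Gren96}
Grenadier, S. R. (1996). The strategic exercise of options: Development cascades and overbuilding in real estate markets. \emph{J. Finance} 51, 1653--1679.

\bibitem[Huang and Zhou(2019)]{HZ19}
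Huang, Y.-J. and Z. Zhou (2019). The optimal equilibrium for time-inconsistent stopping problems: The discrete-time case. \emph{SIAM J. Control Optim.} 57, 590--609.

\bibitem[Koml\'os(1967)]{Komlos67}
Koml\'os, J. (1967). A generalization of a problem of Steinhaus. \emph{Acta Math. Acad. Sci. Hungar.} 18, 217--229.

\bibitem[Laraki and Solan(2013)]{LS13}
Laraki, R. and E. Solan (2013). Equilibrium in two-player non-zero-sum Dynkin games in continuous time. \emph{Stochastics} 85, 997--1014.

\bibitem[Laraki et~al.(2005)]{LSV05}
Laraki, R., E. Solan and N. Vieille (2005). Continuous-time games of timing. \emph{J. Econ. Theory} 120, 206--238.

\bibitem[Milgrom and Roberts(1990)]{MR90}
Milgrom, P. and J. Roberts (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica} 58, 1255--1277.

\bibitem[Pawlina and Kort(2006)]{PK06}
Pawlina, G. and P. M. Kort (2006). Real options in an asymmetric duopoly: Who benefits from your competitive disadvantage? \emph{J. Econ. Manag. Strategy} 15, 1--35.

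\bibitem[Riedel and Steg(2017)]{RS17}
Riedel, F. and J.-H. Steg (2017). Subgame-perfect equilibria in stochastic timing games. \emph{J. Math. Econ.} 72, 36--50. arXiv:1409.4597.

\bibitem[Simon and Zame(1990)]{SZ90}
Simon, L. K. and W. R. Zame (1990). Discontinuous games and endogenous sharing rules. \emph{Econometrica} 58, 861--872.

\bibitem[Steg(2015)]{Steg15}
Steg, J.-H. (2015). Symmetric equilibria in stochastic timing games. arXiv:1507.04797, version of May 2018.

\bibitem[Steg(2018)]{Steg18}
Steg, J.-H. (2018). Preemptive investment under uncertainty. \emph{Games Econ. Behav.} 110, 90--119. arXiv:1511.03863.

\bibitem[Zhou(1994)]{Zhou94}
Zhou, L. (1994). The set of Nash equilibria of a supermodular game is a complete lattice. \emph{Games Econ. Behav.} 7, 295--300.

\end{thebibliography}
\end{document}
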